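# The Exponent of Parameter Synthesis for Markov Chains Against Linear Time Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of parameter synthesis depends on the number $m$ of parameters and the number $k$ of temporal operators of an LTL formula. Fix $m$, and consider interval Markov chains whose uncertain probabilities are bounded away from zero. We give an algorithm that maximises the satisfaction probability up to any constant relative error in time $2^{(m/2+O(1))k}$, times a polynomial in the input length. The strong exponential time hypothesis rules out $2^{(m/2-\delta)k}$ for this task, and $2^{(m-\delta)k}$ for exact synthesis. For reachability in affine parametric chains with $m\ge3$ and the same bound on probabilities, the exponents $m/2$ and $m$ apply to the size of the chain. Unconditionally, with $m$ binary uncertain choices, the feasible region has $\Theta(2^{km})$ components in the worst case, while the probability has only $\Theta(2^{km/2})$ peaks of constant height.

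## 1 Introduction

Probabilistic model checking computes how likely a system is to meet its specification. When some transition probabilities are unknown, or left to the designer, the model becomes a parametric Markov chain (PMC) or an interval Markov chain (IMC). The task is then to find parameter values that make the specification likely enough.

Without parameters, LTL can be checked on Markov chains with one exponential in the formula. This was shown by Courcoubetis and Yannakakis [8], and with separated automata by Couvreur, Saheb and Sutre [9]. Li, Liu, Turrini, Hahn and Zhang [18] carried the automata method over to PMCs and IMCs. For a formula with $k$ temporal operators they build an equation system with $O(2^k)$ unknowns per state and pass it to an SMT solver. Their bound accounts for building the system. Their experiments on IMCs are limited by solving it, and they suggest that a better solver would help.

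In this paper we determine how much any solver, or any other method, can gain. A formula with $k$ operators can extract about $k$ bits from a single uncertain probability, and the same operators serve all $m$ parameters. So the product $km$ enters the exponent. If the bits must change the satisfaction probability by a constant, only about $k/2$ bits per parameter can be extracted, and we turn this limit into an algorithm.

The table gives the bounds for input length $N$, fixed $m$, constant error and parametric probabilities bounded below by a constant. The $O(1)$ terms do not depend on $m$. The last two columns hold for every $\delta>0$ under the strong exponential time hypothesis (SETH).

| | Approximate: achieved | Approximate: impossible | Exact: impossible |
|---|---|---|---|
| IMCs, LTL | $2^{(m/2+O(1))k}\,\mathrm{poly}(N)$ | $2^{(m/2-\delta)k}\,\mathrm{poly}(N)$ | $2^{(m-\delta)k}\,\mathrm{poly}(N)$ |
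| Affine PMCs, reachability, $m\ge3$ | $N^{m/2+O(1)}$ | $O(N^{m/2-\delta})$ | $O(N^{m-\delta})$ |

Both exponents also appear, without any hypothesis, in the shape of the feasible region (Theorem 3).

*Related Work.* Benedikt, Lenhardt and Worrell [3] place LTL model checking of IMCs between PSPACE and EXPSPACE. Reachability synthesis for PMCs is complete for the existential theory of the reals [16], and can be solved in time $N^{O(m)}$ [14]. Chonev [6] approximates it on a grid with order $(|S|/\varepsilon)^m$ points, where $S$ is the state space. Other methods use local convex optimisation [10] or global search under a Lipschitz assumption [5]. We know of no published bound that identifies the exponent $m/2$ or separates it from the exact case.

Several of our tools are borrowed. Leighton and Rivest [17] used the Markov chain tree theorem to show that an $n$-state machine estimates the bias of one coin only to accuracy $\Theta(n^{-1/2})$. This is the closest precursor of our square root. The covering in Section 4 adapts Dudley's approximation of convex bodies [11]. Section 5 uses LTL to check guessed computations, as in [21, 8], encodes polynomials in chains, as in [6, 16], and tests coins by long runs, as in Hellman and Cover [13].

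## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the binary logarithm.

*Complexity Theory.* The exponential time hypothesis (ETH) says that, for some $s>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{sn})$. SETH says that for every $\delta>0$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\delta)n})$ [15].

*Convex Optimisation.* Suppose a convex function on a rational polytope has Lipschitz constant $G$ and can be evaluated to any precision in polynomial time. The ellipsoid method finds a rational point of the polytope whose value is within $\eta$ of the minimum, in time polynomial in the input length, $\log G$ and $\log(1/\eta)$ [12, Section 4.3].

*Graph Theory.* We use two forms of the matrix-tree theorem [4, 17]. Let $B$ be an $n\times n$ matrix.

- **(T1)** The determinant of $B$ is a polynomial of degree $n$, with nonnegative coefficients, in the negated off-diagonal entries and the column sums of $B$. Each entry of the adjugate $\operatorname{adj}B$ is such a polynomial of degree $n-1$.
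- **(T2)** Suppose the off-diagonal entries are nonpositive and the column sums are zero. Draw an arc $v\to v'$ when $B(v,v')<0$. If some vertex reaches all others, then the kernel of $B$ is one-dimensional and is spanned by the vector of principal minors of order $n-1$.

We also use the transposed statements, with row sums.

## 3 Parametric Markov Chains and Probabilistic LTL

### 3.1 Parametric and Interval Markov Chains

**Definition 1.** An *affine PMC* is a tuple $\mathcal M=(S,L,\bar s,\mathbf P,R)$ with finite state set $S$, labelling $L$ and initial state $\bar s$. The region $R\subseteq[0,1]^m$, with $m\ge1$, is a nonempty rational polytope given by at most $4m$ inequalities. Each $\mathbf P(s,s')$ is a rational affine function of $x\in R$ that is either identically zero or positive throughout $R$. Each row of $\mathbf P$ sums to $1$.

As in [18], the parameters are chosen once and do not change the underlying graph. A state is *parametric* if its row is not constant, and $t$ denotes the number of such states. We let $\sigma$ be the least positive integer with
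$$\|\nabla\mathbf P(s,s')\|\le\sigma\,\mathbf P(s,s')(x)\qquad\text{for all }s,s'\in S,\ x\in R .$$

An IMC whose uncertain transitions have lower bounds at least $\eta>0$ is an affine PMC. A row with $j\ge2$ uncertain entries contributes $j-1$ parameters and $2j$ inequalities. Hence $t\le m$ and $\sigma\le\lceil\sqrt m/\eta\rceil$.

The lower bounds use a small subclass. In a *coin chain*, $R=[\frac14,\frac34]^m$ and every parametric state has two successors, with probabilities $x_i$ and $1-x_i$ for some $i$. Thus $\sigma\le4$. A *coin IMC* is a coin chain in which every parameter occurs at exactly one state.

### 3.2 The Synthesis Problem

For an LTL formula $\varphi$, the set $el(\varphi)$ contains its subformulas $\mathsf X\psi$, together with $\mathsf X(\psi_1\mathsf U\psi_2)$ for each subformula $\psi_1\mathsf U\psi_2$. Following [18], we call $k=|el(\varphi)|$ the number of temporal operators. Repeated subformulas count once.

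Let $f(x)$ be the probability of $\varphi$ from $\bar s$ under the parameter values $x$. We consider two problems.

- *Exact synthesis:* decide whether $\max_R f\ge\frac12$.
- *Gap synthesis:* distinguish $\max_R f\ge\frac23$ from $\max_R f\le\frac13$.

The *feasible region* is $\{x\in R\mid f(x)\ge\frac12\}$. A *peak* is a connected component of $\{x\in R\mid f(x)>\frac13\}$ that contains a point with $f\ge\frac23$.

## 4 Parameter Synthesis Algorithm

Let $\mathcal P_d$ be the set of polynomials of degree at most $d$, with nonnegative coefficients, in the nonconstant transition probabilities of $\mathcal M$. Each of them is either zero or positive throughout $R$.

**Lemma 1.** *Let $\Lambda=(t+1)^2\,2^{k+1}$. There are $A,Z\in\mathcal P_\Lambda$ with $Z>0$ and $f=A/Z$ on $R$. Both can be evaluated at a rational point in time polynomial in $N$, $2^k$ and the length of the point. For a fixed formula, the same holds with $\Lambda=O(t+1)$.*

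The proof, given in the appendix, reverses time in the product of [18] and applies the matrix-tree theorem.

If $A=0$, every point is optimal and there are no peaks, so assume $A>0$. Put
$$\kappa=\sigma^2\Lambda,\qquad g(x)=\ln A(x)+\tfrac\kappa2\|x\|^2,\qquad h(x)=\ln Z(x)+\tfrac\kappa2\|x\|^2 ,$$
so that $\ln f=g-h$. For $y\in\mathbb R^m$ define
$$\Phi(x)=x+\nabla h(x)/\kappa,\qquad h_y(z)=h(z)+\tfrac\kappa2\|z-y\|^2 .$$

**Lemma 2.** *The functions $g$ and $h$ are convex on $R$, and $\Phi(R)\subseteq[-1,3]^m$.*

*Proof.* For a nonzero transition probability $P$, the gradient of $\ln P$ has norm at most $\sigma$. Its Hessian is $-\nabla P\,\nabla P^{\top}/P^2\succeq-\sigma^2I$. So the logarithm of any monomial of $A$ or $Z$ becomes convex when $\frac\kappa2\|x\|^2$ is added. The operation $\ln\sum\exp$ preserves convexity, which gives the first claim.

The gradient of $\ln Z$ is a convex combination of the gradients of the logarithms of its monomials. Its norm is therefore at most $\sigma\Lambda\le\kappa$. The second claim follows from $\Phi(x)=2x+\nabla\ln Z(x)/\kappa$. ∎

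The next lemma shows that knowing $\Phi(x)$ to accuracy about $\kappa^{-1/2}$ is enough to find a point almost as good as a local maximum $x$.

**Lemma 3.** *Let $x$ be a local maximum of $f$ on $R$, and let $F$ be the face of $R$ that has $x$ in its relative interior. For all $z\in F$ and $y\in\mathbb R^m$,*
$$\ln f(x)-\ln f(z)\ \le\ h_y(z)-h_y(x)+\tfrac\kappa2\|y-\Phi(x)\|^2 .$$

*Proof.* Let $e=z-x$. Since $x$ is a relative interior point of $F$, we have $\langle\nabla g(x),e\rangle=\langle\nabla h(x),e\rangle$. By convexity of $g$,
$$\begin{aligned}
\ln f(x)-\ln f(z)&\le h(z)-h(x)-\langle\nabla h(x),e\rangle\\
&=h_y(z)-h_y(x)+\kappa\langle y-\Phi(x),e\rangle-\tfrac\kappa2\|e\|^2 .
\end{aligned}$$
The last two terms sum to at most $\frac\kappa2\|y-\Phi(x)\|^2$. ∎

The algorithm takes a rational $\varepsilon\in(0,1)$ as part of its input.

1. Cut $[-1,3]^m$ into $J^m$ equal cubes, where $J=\lceil4\sqrt{m\kappa/\varepsilon}\,\rceil$. Each cube has diameter at most $\sqrt{\varepsilon/\kappa}$.
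2. For each cube centre $y$ and each nonempty face $F$ of $R$, including $R$ itself, compute $z\in F$ with $h_y(z)\le\min_Fh_y+\varepsilon/2$.
3. Return the computed point with the largest value of $f$.

**Theorem 1.** *Given an affine PMC, an LTL formula and $\varepsilon$, the algorithm returns $z\in R$ with $f(z)\ge(1-\varepsilon)\max_Rf$ in time*
$$\big(O(m\sigma^2\Lambda/\varepsilon)\big)^{m/2}\cdot\mathrm{poly}(N,2^k),$$
*where $\Lambda$ is as in Lemma 1 and the polynomial does not depend on $m$.*

*Proof.* Let $x$ be a global maximum and $F$ its face. Let $y$ be the centre of a cube containing $\Phi(x)$. By Lemma 3, the point $z$ computed for $(y,F)$ satisfies $\ln f(x)-\ln f(z)\le\varepsilon/2+\varepsilon/2$.

There are at most $2^{4m}J^m$ pairs $(y,F)$. By Lemmas 1 and 2, each $h_y$ is convex, has Lipschitz constant $O(\kappa\sqrt m)$ on $R$, and can be evaluated in polynomial time. So each minimisation takes time $\mathrm{poly}(N,2^k)$. ∎

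For fixed $m$, $\sigma$ and $\varepsilon$, this is $2^{(m/2+O(1))k}\,\mathrm{poly}(N)$ on IMCs. For a fixed formula on affine PMCs it is $N^{m/2+O(1)}$. Taking $\varepsilon=\frac14$ solves gap synthesis.

**Corollary 1.** *The function $f$ has at most $\big(O(m\sigma^2\Lambda)\big)^{m/2}$ peaks.*

*Proof.* A peak is open in $R$, and $f=\frac13$ on its boundary in $R$. So each peak contains a local maximum of value at least $\frac23$.

Use the cubes for $\varepsilon=1$. Suppose two such maxima $x,x'$ have the same face, and $\Phi(x),\Phi(x')$ lie in the same cube. For $y=\Phi(x')$ we have $\nabla h_y(x')=0$, so $x'$ minimises $h_y$. Hence $h_y(z)\le h_y(x)$ for every $z$ on the segment from $x$ to $x'$. Lemma 3 gives $f(z)\ge\frac23e^{-1/2}>\frac13$ on this segment, so $x$ and $x'$ belong to the same peak. There are thus at most $2^{4m}J^m$ peaks. ∎

## 5 Lower Bounds

### 5.1 From Counter Programs to LTL

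We describe the hard instances by programs that toss the parametric coins and read a counter.

**Definition 2.** A *counter program* has a finite set $\Gamma$ of modes, a rational initial distribution on $\Gamma$, and an $\ell$-bit counter $c$ that starts at $0$. It also has a graph with layers $0,\dots,\ell$. A round in mode $\gamma$ runs as follows.

1. Toss coin $i=i(\gamma)$, obtaining $X\in\{0,1\}$ with $\Pr[X=1]=x_i$.
2. Draw a node of layer $0$ from a rational distribution that depends on $\gamma$ and $X$.
3. For $j=0,\dots,\ell-1$, move to the successor selected by bit $j$ of $c$, starting with the least significant bit.
4. Increment $c$ modulo $2^\ell$. The node reached names either the next mode or one of the outcomes *acc*, *rej* and *abort*.

We require a multiple $T$ of $2^\ell$ such that every run ends within $T$ rounds, and every run that does not abort takes exactly $T$ rounds. Such runs must exist. The *value* of the program is $\Pr[acc]/(\Pr[acc]+\Pr[rej])$.

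**Lemma 4.** *From a counter program $\Pi$ one can construct:*

*(a) in polynomial time, a coin IMC and an $\mathsf X$-free formula of length $O(k)$, with $k=\ell+\lceil\log|\Gamma|\rceil+3$, such that $f$ is the value of $\Pi$;*

*(b) in time $2^\ell\,\mathrm{poly}(|\Pi|)$, a coin chain in which the probability of $\lozenge\,acc$ is the value of $\Pi$.*

*Proof.* For (b), keep the mode and the counter in the state, make *acc* and *rej* absorbing, and restart on *abort*.

For (a), use $\ell$ one-bit registers for the counter and $\ell'=\lceil\log|\Gamma|\rceil$ for the mode. The chain guesses their contents, and the formula checks the guesses. A state *writes* to register $j$ if it is labelled $wr_j$, and *reads* from it if it is labelled $rd_j$. The value written or read is $1$ exactly when the state is also labelled $one$.

The chain performs independent *trials*. A trial begins in the initial state, which is labelled $start$ and writes $0$ to all counter registers. It draws an initial mode and then simulates rounds. A round in mode $\gamma$ is simulated as follows.

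- Abort with probability $\frac12$. Otherwise write the code of $\gamma$, one bit at a time, and enter the unique state of coin $i(\gamma)$. Its two successors record $X$.
- Guess the $\ell'$ mode bits by fair choices, visiting for each guess a state that reads it. Abort if the guessed code is not a mode.
- Draw the entry node for the guessed mode and $X$. In layer $j$, guess bit $j$ of $c$ by a fair choice, read it, and then write bit $j$ of $c+1$. The current node and the carry are kept in the state.

A trial ends in a state labelled $acc$, $rej$ or $abort$, whose successor is the initial state. The first two of these read $0$ from all counter registers. The chain has polynomial size, and every trial ends almost surely.

In a trial that does not abort, the accesses to each register alternate between writes and reads, starting with a write and ending with a read. Call such a trial *faithful* if every read agrees with the preceding write. The counter of $\Pi$ is $0$ after $T$ rounds, so faithful trials correspond bijectively to non-aborting runs of $\Pi$. The probability of a faithful trial is that of its run multiplied by $2^{-T(\ell+\ell'+1)}$. This factor is the same for all runs. Hence the first faithful trial accepts with probability equal to the value of $\Pi$.

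Now put
$$\begin{aligned}
\chi&=\neg(acc\vee rej\vee abort)\wedge\bigwedge_j\Big(wr_j\to\big(one\leftrightarrow(\neg rd_j\ \mathsf U\ (rd_j\wedge one))\big)\Big),\\
\varphi&=\big(\neg(start\wedge(\chi\,\mathsf U\,rej))\big)\ \mathsf U\ \big(start\wedge(\chi\,\mathsf U\,acc)\big).
\end{aligned}$$
At the beginning of a trial, $\chi\,\mathsf U\,acc$ holds exactly when that trial is faithful and accepts, and likewise for $rej$. So $\varphi$ says that the first faithful trial accepts. It has one elementary formula per register and three more. ∎

### 5.2 Encoding Assignments in Parameters

Let $\Psi$ be a CNF formula with $C$ clauses of exactly $r\ge2$ literals each, repetitions allowed. Split its variables into $m$ blocks of $b\ge1$ variables, adding dummy variables if necessary. We identify an assignment to a block with an integer $0\le v<2^b$. For a literal $\lambda$, we write $i(\lambda)$ for its block, and $v\models\lambda$ if $v$ makes it true.

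A *pass* consists of $2^\ell$ rounds in which the counter runs from $0$ to $2^\ell-1$. The program recognises the last round of a pass because all counter bits are $1$.

Suppose $p$ consecutive counter bits hold a number $u$. A round can then generate a *reference bit* $Y$, independent of $X$, with
$$\Pr[Y=1]=\xi_u:=\tfrac14+u/2^{p+1}.$$
To do so, the entry node selects the constant $1$ with probability $\frac14$, bit $j$ of $u$ with probability $2^{j-p-1}$, and the constant $0$ otherwise.

In both programs below, a node of the layered graph remembers only the mode, this selection and a constant number of bits. Both are therefore constructible in time polynomial in $|\Psi|$ and $b$.

**Lemma 5.** *There is a counter program with $\ell=p=b$ and $4Cr$ modes whose value is*
$$f(x)=\frac12-\frac1{2C}\sum_{K\text{ clause}}\ \prod_{\lambda\in K}\ \prod_{v\models\lambda}\big(x_{i(\lambda)}-\xi_v\big)^2. \tag{1}$$
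*In particular, $\max_Rf\ge\frac12$ if and only if $\Psi$ is satisfiable.*

*Proof.* The program picks a clause uniformly and makes two passes for each of its literals $\lambda$, tossing coin $i(\lambda)$. It maintains a sign, initially $+1$. In every round with $c\models\lambda$, it multiplies the sign by $2X-1$ or by $1-2Y$, choosing between them fairly. This factor has expectation $x_{i(\lambda)}-\xi_c$, and the factors of different rounds are independent.

The program accepts if the final sign is $-1$ and rejects otherwise, which gives (1). A mode records the clause, the literal, the pass and the sign.

By (1), $f(x)\ge\frac12$ exactly when every clause has a literal $\lambda$ with $x_{i(\lambda)}=\xi_v$ for some $v\models\lambda$. A satisfying assignment $(v_i)$ gives such a point, namely $x_i=\xi_{v_i}$. Conversely, given such a point, assign $v$ to block $i$ if $x_i=\xi_v$, and assign the other blocks arbitrarily. This satisfies $\Psi$. ∎

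The values of (1) are extremely close to $\frac12$. The next construction obtains a constant gap with a counter about twice as long. Put $p=b+1$, $D=2^p$ and $\zeta_j=\xi_j+\frac1{4D}$ for $0\le j<D$.

**Lemma 6.** *There is a counter program with $\ell=2b+O(\log(Cr))$ and at most $8Cr$ modes whose value $f$ has the following properties.*

*(a) If $(v_1,\dots,v_m)$ satisfies $\Psi$, then $f(\zeta_{2v_1},\dots,\zeta_{2v_m})\ge\frac23$.*

*(b) If $\Psi$ is unsatisfiable, then $f\le\frac13$ throughout $R$.*

*(c) If some clause has all its variables in block $i$, then $f(x)\le\frac13$ whenever $x_i=\zeta_j$ with $j$ odd.*

*Proof.* Let $H$ be the least power of two with $H\ge\ln(12Cr)$, and let $E=DH$. The counter has $\log(DE)$ bits, and its top $p$ bits hold $u$. A pass thus has $D$ stages $u=0,\dots,D-1$ of $E$ rounds each.

A *measurement* of coin $i$ is one pass. It has a direction, initially *up*. Each round aborts unless $(X,Y)=(1,0)$ in direction up, or $(X,Y)=(0,1)$ in direction down. At the end of each stage a fair coin is flipped. On the first head, the direction becomes down and the current $u$ is the *result*. The program aborts on a second head, and also if the pass ends with no head.

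The probability of completing the measurement with result $j$ is
$$\omega_j=2^{-D}\prod_{u\le j}\big(x_i(1-\xi_u)\big)^E\prod_{u>j}\big((1-x_i)\xi_u\big)^E .$$
With $\operatorname{logit}z=\ln\frac z{1-z}$, this gives
$$\omega_u/\omega_{u-1}=\exp\big(E(\operatorname{logit}x_i-\operatorname{logit}\xi_u)\big).$$
The derivative of logit is at least $4$. So the ratio is at least $e^H$ if $x_i-\xi_u\ge\frac1{4D}$, and at most $e^{-H}$ if $\xi_u-x_i\ge\frac1{4D}$.

Consecutive $\xi_u$ are $\frac1{2D}$ apart. Condition on not aborting and sum the two geometric tails. Each of the following statements then fails with probability at most $2e^{-H}/(1-e^{-H})\le4e^{-H}\le\frac1{3Cr}$.

- (i) If $x_i=\zeta_j$, the result is $j$.
- (ii) If $|x_i-\xi_j|\le\frac1{4D}$, where $0\le j\le D$ and $\xi_D=\frac34$, the result is $j-1$ or $j$.

Every $x_i\in[\frac14,\frac34]$ meets the hypothesis of (ii) for some $j$.

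The program goes through all $Cr$ literal occurrences $\lambda$ and measures coin $i(\lambda)$ for each. An occurrence is *confirmed* if the result is $2v$ with $v\models\lambda$. This is decided from two counter bits in the round where the direction changes. After the last measurement, the program accepts if every clause has a confirmed occurrence, and rejects otherwise. A mode records the current occurrence, the direction, whether the current clause is confirmed, and whether all earlier clauses were.

No measurement depends on earlier results. Conditioned on the program not aborting, the results are therefore independent, each with the law analysed above. Claims (a) and (c) follow from (i) and a union bound.

For (b), fix $x$ and choose a pair $\{j-1,j\}$ for each block by (ii). This pair contains at most one even result $2v_i$. If it contains none, choose $v_i$ arbitrarily. Some clause is false under $(v_i)$. With probability at least $\frac23$ all results lie in their pairs, and then this clause has no confirmed occurrence. ∎

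### 5.3 The Bounds

**Theorem 2.** *Assume SETH, and fix $m\ge1$ and $\delta>0$.*

*(a) On coin IMCs with $m$ parameters, exact synthesis cannot be solved in time $2^{(m-\delta)k}\,\mathrm{poly}(N)$, and gap synthesis cannot be solved in time $2^{(m/2-\delta)k}\,\mathrm{poly}(N)$. This holds even for $\mathsf X$-free formulas of length $O(k)$.*

*(b) Let $m\ge3$. On coin chains with $m$ parameters and the formula $\lozenge\,acc$, exact synthesis cannot be solved in time $O(N^{m-\delta})$, and gap synthesis cannot be solved in time $O(N^{m/2-\delta})$.*

*Proof.* We may assume $\delta<\frac12$. Fix $r$ and take an $r$-CNF formula on $n$ variables without repeated clauses. Then $\log(Cr)=O(\log n)$. Put $b=\lceil n/m\rceil$.

Lemma 4(a) turns the programs of Lemmas 5 and 6 into instances of length $\mathrm{poly}(n)$. They have $k=n/m+O(\log n)$ and $k=2n/m+O(\log n)$, respectively. The algorithms in (a) would thus decide $r$-SAT in time
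$$2^{(1-\delta/m)n}\,\mathrm{poly}(n)\qquad\text{and}\qquad2^{(1-2\delta/m)n}\,\mathrm{poly}(n).$$
The savings do not depend on $r$, contrary to SETH.

Lemma 4(b) builds instances in time $2^{n/m}\,\mathrm{poly}(n)$ and $2^{2n/m}\,\mathrm{poly}(n)$, respectively. For $m\ge3$, the algorithms in (b) would give the same two running times, construction included. ∎

**Corollary 2.** *Under ETH, gap synthesis on coin IMCs cannot be solved in time $2^{O(|\varphi|)}N^{G(m)}$ for any function $G$.*

*Proof.* For $r=3$, the gap instances above have $|\varphi|=O(n/m+\log n)$ with an absolute constant. Given $s>0$, a sufficiently large fixed $m$ would solve 3-SAT in time $O(2^{sn})$. ∎

The remaining bounds are unconditional.

**Theorem 3.** *Fix $m\ge1$. Over all coin IMCs with $m$ parameters and all formulas with at most $k$ temporal operators:*

*(a) the largest number of connected components of the feasible region is $\Theta(2^{km})$;*

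*(b) the largest number of peaks is $\Theta(2^{km/2})$.*

*Both orders are attained by chains of size $\mathrm{poly}(k)$ and formulas of length $O(k)$.*

*Proof.* Milnor [19] shows that a subset of $\mathbb R^m$ defined by non-strict polynomial inequalities whose degrees sum to $d$ has at most $\frac12(2+d)(1+d)^{m-1}$ components. The feasible region is defined by $2A-Z\ge0$ and the inequalities of $R$, and $\Lambda=O(2^k)$. This proves the upper bound in (a). Corollary 1 proves the upper bound in (b).

For the lower bounds, take $\Psi_0=\bigwedge_{i=1}^m(y_i\vee\neg y_i)$, where $y_i$ is a variable of block $i$. Lemmas 4 and 5 give an instance with $b+O(1)$ operators. Its feasible region consists of exactly the $2^{bm}$ points $(\xi_{v_1},\dots,\xi_{v_m})$.

Lemmas 4 and 6 give an instance with $2b+O(1)$ operators. It has $f\ge\frac23$ at the $2^{bm}$ points $(\zeta_{2v_1},\dots,\zeta_{2v_m})$. Any two of these points are separated by a hyperplane $x_i=\zeta_j$ with $j$ odd, on which $f\le\frac13$. So they lie in different peaks.

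In each case, choose $b$ as large as $k$ permits. ∎

*Example 1.* For $m=1$, the first instance in this proof has $k=b+6$ and
$$f(x)=\tfrac12-\tfrac12\prod_{0\le v<2^b}\Big(x-\tfrac14-\tfrac v{2^{b+1}}\Big)^2 .$$
This polynomial has degree $2^{k-5}$. Suppose a nonsingular linear system, with coefficients affine in $x$, expresses $f$ as a sum of unknowns. By Cramer's rule it has at least $2^{k-5}$ unknowns. On this family, the number of unknowns in [18] is therefore within a factor $\mathrm{poly}(k)$ of the best possible for such systems.

*Remark 1.* Three gaps remain.

- For approximate synthesis, the upper and lower exponents differ by an additive constant independent of $m$.
- For exact synthesis on IMCs with fixed $m$, interpolating $2A-Z$ and applying Renegar's decision procedure [20] takes time $2^{O(km)}\,\mathrm{poly}(N)$. This matches Theorem 2 only up to a constant factor in the exponent.
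- When $t$ and $k$ both grow, Theorem 1 pays $t^m$, whereas Theorem 2 forces only about $t^{m/2}$.

## 6 Conclusion

The equation system of Li et al. has singly exponential size, but under ETH the synthesis problem it encodes needs an exponent that grows with the product of the number of operators and the number of parameters. For approximate synthesis on IMCs with uncertain probabilities bounded away from zero, the coefficient of this product is $\frac12$: convex optimisation attains it, and SETH forbids anything smaller. For exact synthesis, SETH forces a coefficient of at least $1$. On coin IMCs, the same two coefficients count the peaks and the feasible components.

## Appendix

### A Proof of Lemma 1

*Types.* Let $Q=2^{el(\mathsf X\varphi)}$, so that $|Q|\le2^{k+1}$. The *type* of an infinite word $\alpha$ is
$$\tau(\alpha)=\{\mathsf X\psi\in el(\mathsf X\varphi)\mid\alpha\models\psi\}.$$
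The tableau construction [7, 18] gives maps $pre_a\colon Q\to Q$ with $\tau(a\alpha)=pre_a(\tau(\alpha))$. It also gives an unambiguous generalised Büchi automaton on $Q$ that accepts from $q$ exactly the words of type $q$.

Let $\mu(s,q)$ be the probability that a path from $s$ has type $q$. Then $f$ is the sum of $\mu(\bar s,q)$ over the types $q$ that contain $\mathsf X\varphi$. At any rational point, $\mu$ is computable in time polynomial in the sizes of the chain and the automaton [2].

Two further facts follow by forming the product of the chain with deterministic Rabin automata for the types, and considering its bottom strongly connected components (BSCCs) [1, Section 10.3].

- **(F1)** Whether $\mu(s,q)>0$ does not depend on $x\in R$.
- **(F2)** From every state there is a finite path almost all of whose extensions have the same type.

*Eliminating constant states.* Let $U$ consist of $\bar s$ and the parametric states. For $s,s'\in U$, define $W((s,q),(s',q'))$ as the total probability of the paths $s=s_0s_1\cdots s_j=s'$ with $j\ge1$, with no interior state in $U$, and with
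$$pre_{L(s_0)}\circ\cdots\circ pre_{L(s_{j-1})}(q')=q .$$
Let $\beta(s,q)$ be the probability that a path from $s$ has type $q$ and never visits $U$ again. Let $w(s,s')$ be the probability that $s'$ is the next state of $U$ visited after $s$. On $U\times Q$ we have
$$\mu=W\mu+\beta,\qquad\sum_qW((s,q),(s',q'))=w(s,s')\quad\text{for every }q'. \tag{2}$$

Only the first transition of these paths can be parametric. Hence all entries of $W$, $w$ and $\beta$, and the quantities $1-\sum_{s'}w(s,s')$, lie in $\mathcal P_1$.

Their coefficients are computable in time $\mathrm{poly}(N,2^k)$. For $W$, solve the linear first-passage equations for the states outside $U$ that can reach $U$. For $\beta$, compute $\mu$ at one point of $R$ and, at each state outside $U$, subtract the contribution of the paths that reach $U$.

*Recurrent states.* Let $K$ be a BSCC of $\mathcal M$ that meets $U$. Put $U_K=U\cap K$ and $n_K=|U_K|$. On $U_K$, the matrix $w$ is stochastic and irreducible, and $\beta=0$. By (T1) and (T2), there is a positive row vector $\pi$ with entries in $\mathcal P_{n_K-1}$ such that $\pi w=\pi$ on $U_K$.

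Let $V_K=\{v\in U_K\times Q\mid\mu(v)>0\}$. This set is independent of $x$ by (F1). By (2), it has the following closure property: if $v'\in V_K$, $v\in U_K\times Q$ and $W(v,v')>0$, then $v\in V_K$.

Let $B$ be the restriction of $I-W$ to $V_K$, with row $(s,q)$ multiplied by $\pi_s$. Its negated off-diagonal entries lie in $\mathcal P_{n_K}$, and $B\,\mu|_{V_K}=0$. By closure and (2), the sum of column $(s',q')$ is
$$\pi_{s'}-\sum_{s\in U_K}\pi_s\,w(s,s')=0 .$$

To apply (T2), we need a vertex that reaches all others. Take $s_0\in U_K$ and, by (F2), a path $\rho$ from $s_0$ whose extensions almost surely have some type $q_0$. Given $(s,q)\in V_K$, extend $\rho$ to a path $\rho'$ ending in $s$. With positive probability, a path from $s_0$ begins with $\rho'$ and has type $q$ from the last state of $\rho'$ onwards. So the maps $pre$ along $\rho'$ send $q$ to $q_0$. Cutting $\rho'$ at its visits to $U$ gives a sequence of positive entries of $W$ leading from $(s_0,q_0)$ to $(s,q)$. By closure, this sequence stays in $V_K$.

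Thus $\mu|_{V_K}$ is proportional to the vector $(\theta_v)$ of principal minors of $B$. By (T1), these lie in $\mathcal P_{n_K^2|Q|}$. The entries of $\mu|_{V_K}$ sum to $n_K$, so
$$\mu(v)=\theta_v/Z_K,\qquad\text{where } Z_K=\frac1{n_K}\sum_v\theta_v>0 .$$

*Transient states.* Let $U_0$ be the set of states of $U$ outside the BSCCs, and let $n_0=|U_0|$. If $n_0=0$, put $Z_0=1$.

Otherwise let $w_0$ be the restriction of $w$ to $U_0$. The matrix $I-w_0$ is nonsingular and has row sums in $\mathcal P_1$. Put
$$\Delta=\det(I-w_0),\qquad\pi=\mathbf 1^\top\operatorname{adj}(I-w_0).$$
By (T1), $\Delta\in\mathcal P_{n_0}$ and $\pi_s\in\mathcal P_{n_0-1}$. These functions are positive, and $\pi(I-w_0)=\Delta\mathbf 1^\top$.

Let $B_0$ be the restriction of $I-W$ to $U_0\times Q$, with row $(s,q)$ multiplied by $\pi_s$. By (2), every column of $B_0$ sums to $\Delta>0$, so $B_0$ is strictly diagonally dominant and hence nonsingular. By (T1), $Z_0=\det B_0$ lies in $\mathcal P_{n_0^2|Q|}$, and the entries of $\operatorname{adj}B_0$ lie in $\mathcal P_{n_0^2|Q|-n_0}$.

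Write $W_{0K}$ for the block of $W$ with rows $U_0\times Q$ and columns $V_K$, and $\operatorname{diag}(\pi)$ for the row scaling above. Then (2) gives
$$\mu|_{U_0\times Q}=\frac1{Z_0}\operatorname{adj}(B_0)\operatorname{diag}(\pi)\Big(\beta+\sum_KW_{0K}\,\mu|_{V_K}\Big).$$

*The common denominator.* Put $Z=Z_0\prod_KZ_K$ and $A=Zf$. By the expressions above, $Z$ and all the functions $Z\mu(v)$ have nonnegative coefficients and degree at most
$$\Big(n_0^2+\sum_Kn_K^2\Big)|Q|\ \le\ (t+1)^2\,2^{k+1}.$$
Hence $A,Z\in\mathcal P_\Lambda$. Evaluating them requires polynomially many determinants of order at most $|U||Q|$, which gives the stated running time.

*Fixed formulas.* Take the product of $\mathcal M$ with a deterministic Rabin automaton for $\varphi$, say with $d$ states. Then $f$ is the probability of reaching an accepting BSCC in an affine PMC with at most $td$ parametric states. Make the target states absorbing, and also the states that cannot reach them. If this affects the initial state, $f$ is constant.

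Otherwise, eliminate the transient states that are neither parametric nor initial. This leaves a nonsingular system $(I-w)\mu=\beta$ with at most $td+1$ unknowns. The entries of $w$ and $\beta$, and the row sums of $I-w$, lie in $\mathcal P_1$. Now (T1) gives the claim with $Z=\det(I-w)$ and $\Lambda=td+1$. ∎
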